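# Safe Switching Among Feedback-Linearizing Output Sets (Melds): Topological Criteria and Exact Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meld is a square selection of outputs that linearizes a nonlinear system by static feedback. We determine when a controller can follow an external schedule of melds, track the outputs that stay selected, and remain in a safe region on which every meld is a chart. We consider all controllers whose trajectories depend continuously on the switching times, and we allow arbitrarily incompatible references. With robustness to timing errors and a free starting time, arbitrary switching is feasible if and only if the reference motions extend to a simplex of safe motions that respects the shared outputs (a *filling*). For set-points in a region where braking is safe, some average dwell time with chatter bound $k$ suffices if and only if the $k$-skeleton can be filled with equilibria. If, in addition, each allowed transition has a unique route up to homotopy, the least dwell time equals a growth rate of minimum travel times in homotopy classes. For a point mass in $\mathbb R^p$, $p\ge3$, with speed limit $V$ and a ball of radius $\rho$ inside the simplex of targets, the threshold is $0$, $\pi\rho/(pV)$ and $\infty$ for chatter bounds $1$, $p-1$ and $p$.

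## I. Introduction

A robot usually has more quantities worth controlling than it has actuators. One response is to list them in a *deck* and let a supervisor select, at each time, a subset that can be feedback linearized. Mizzoni, van Goor, Bazzana and Franchi [1] call such a subset a *meld*. They show that the standard linearizing law does not disturb outputs shared by consecutive melds. They also bound the state, provided that switches are far apart and the references of different melds nearly agree. The same two conditions underlie their treatment of actuator deactivation [2].

These conditions are sufficient, and they concern one control law. The same is true of dwell-time results for systems with several equilibria [3], [4], and of methods that blend robot tasks during a transition [5], [6]. When such a condition fails, the designer cannot tell whether a better controller exists. We therefore ask:

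> *Which switching signals can be followed safely, without losing the shared outputs, by some controller?*

We answer this for controllers whose trajectories depend continuously on the switching times. This class contains every switched, locally Lipschitz dynamic feedback, including the law of [1]. We assume that every meld is a chart on the safe region.

Attach the reference motion of each meld to a vertex of a simplex. A *filling* extends this assignment continuously, so that each face consists of safe motions tracking the outputs common to its vertices. Our results are as follows.

1. *Arbitrary switching.* For time-varying references, a controller that is robust to timing errors and needs no dwell time exists exactly when a filling exists, each from some starting time (Theorem 1).
2. *Bursts of switches.* Suppose that the references are constant and braking is safe. Some average dwell time with chatter bound $k$ suffices exactly when the $k$-skeleton can be filled with equilibria (Theorem 2).
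3. *The least dwell time.* Suppose also that each allowed transition has a unique route up to homotopy. The optimal dwell time is then the asymptotic travel time per switch in the homotopy classes forced by the schedule (Theorem 3).
4. *The least average dwell time.* For a speed-limited point mass avoiding a ball inside a simplex of targets in dimension $p\ge3$, every positive dwell time suffices. Nevertheless, chatter bound $p-1$ has a positive threshold, which we compute exactly (Theorem 4).

Topological obstructions are classical in stabilization [7] and motion planning [8], and one is known for switching with a common equilibrium [9]. Our face condition is modeled on the carrier maps of asynchronous computability [10]. Length growth in homotopy and loop-space homology classes is a theme of Gromov [11]. The cell count in Lemma 4 parallels Arnold's for polynomials without roots of high multiplicity [12]. To our knowledge, these ideas have not previously been used to characterize dwell times.

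Sections II and III give the setting and define fillings. Section IV treats arbitrary switching, and Section V treats dwell times. Section VI applies the results to the 3R manipulator of [1].

## II. Preliminaries

### A. Deck, Melds, Motions

Consider the smooth system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^p,\tag{1}$$
where the open set $\mathcal X\subset\mathbb R^n$ is the *safe region*. The deck consists of outputs $y_i=h_i(x)$ with relative degrees $r_i$ [13] and references $y_i^d$. Put $r=\max_i r_i$.

For a function $z_i$ associated with output $i$, its *jet* is $\bar z_i=(z_i,\dot z_i,\dots,z_i^{(r_i-1)})$. Along (1), $\bar y_i=\Phi_i(x)$ is a function of the state. The errors are $e_i=y_i^d-y_i$, with jets $\xi_i=\bar e_i$.

The melds are labeled by $\mathcal M=\{0,\dots,m\}$. Meld $a$ selects a set $\mathcal I_a$ of $p$ outputs with $\sum_{i\in\mathcal I_a}r_i=n$. We write $h^a$ and $\Phi^a$ for the stacked maps $h_i$ and $\Phi_i$, $i\in\mathcal I_a$. The following holds throughout.

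**Assumption 1 (Regularity).** Each meld has an invertible decoupling matrix on $\mathcal X$, and $\Phi^a$ is a diffeomorphism of $\mathcal X$ onto its image, with inverse $\Psi^a$. Each $y_i^d$ has bounded continuous derivatives of orders $0,\dots,r_i$.

A *motion* is a solution of (1) with bounded measurable input whose state stays in a compact subset of $\mathcal X$. By exact linearization, the motions are the curves $\Psi^a(\bar z)$, where $z=(z_i)_{i\in\mathcal I_a}$ has a Lipschitz jet confined to a compact subset of $\Phi^a(\mathcal X)$.

We can therefore *shift* a motion by adding functions $\zeta=(\zeta_i)_{i\in\mathcal I_a}$ to the outputs of meld $a$:
$$x\oplus_a\zeta:=\Psi^a\big(\Phi^a(x)+\bar\zeta\big).\tag{2}$$
If $\bar\zeta$ is Lipschitz and small, this is a motion at distance $O(\|\bar\zeta\|)$ from $x$. The constants depend only on a compact set containing $x$.

### B. Switching Signals and Controllers

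A switching signal $\sigma:[t_0,\infty)\to\mathcal M$ is right-continuous and has finitely many switches in bounded time. We set $\sigma=0$ before $t_0$, and take $t_0=0$ unless stated otherwise. Output $i$ is *active* at $t$ if $i\in\mathcal I_{\sigma(t)}$.

The set of all signals is $\mathcal S_{\rm all}$. For an integer $k\ge1$, let $\mathcal S(\tau,k)$ contain the signals with at most $k+(t-s)/\tau$ switches in every interval $[s,t]$. Here $\tau$ is the *average dwell time* and $k$ is the *chatter bound* [14]. The case $k=1$ is ordinary dwell time.

**Definition 1 (Controller).** A *controller* on a set of signals assigns to each signal $\sigma$ a solution $x_\sigma$ of (1) on $[t_0,\infty)$, with the following continuity property. For each $t$, if the measure of $\{\sigma_j\ne\sigma\}\cap[t_0,t]$ tends to zero, then $x_{\sigma_j}\to x_\sigma$ uniformly on $[t_0,t]$. The controller is:

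- *safe* if all $x_\sigma$ lie in one compact subset of $\mathcal X$ and have uniformly bounded inputs;
- *seamless* if there is a nonincreasing function $\beta$, tending to zero, such that $\|\xi_i(t)\|\le\beta(t-s)$ whenever $s\ge t_0$ and $i$ is active on $[s,t)$;
- *exact*, with settling time $T$, if moreover $\beta(T)=0$;
- *robust* if $\sigma\mapsto x_\sigma$ is continuous from the distance $\sup_t|\{\sigma\ne\sigma'\}\cap[t,t+1]|$ to the uniform distance on $[t_0,\infty)$.

The continuity property includes causality. By Gronwall's inequality, it holds for every switched dynamic feedback that is locally Lipschitz in the state, starts from a fixed state, and has global solutions. The law of [1] is seamless whenever it is safe, by [1, Prop. 1]. Our impossibility results for safe seamless controllers thus apply to it for all Hurwitz gains.

## III. Fillings of a Deck

Let $W=\{\mu\in\mathbb R_{\ge0}^{\mathcal M}:\sum_a\mu_a=1\}$, with vertices $\mathbf 1_a$. Its $k$-skeleton $W^k$ consists of the weights with at most $k+1$ nonzero entries. For a nonempty set $F\subset\mathcal M$, the *shared outputs* are $\mathcal I_F=\bigcap_{a\in F}\mathcal I_a$.

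**Definition 2 (Filling).** A *$k$-filling* is a map $\Xi$ from $W^k$ to the motions on $[t_0,\infty)$, continuous for the uniform distance, such that
$$\xi_i\equiv0\ \text{ along }\Xi(\mu)\qquad\text{for all }i\in\mathcal I_{\operatorname{supp}\mu}.$$
It is a *filling* if $W^k=W$. It is *static* if all its motions are constant.

The vertex $\mathbf 1_a$ must be sent to the reference motion $\chi_a$ of meld $a$. An edge is a safe deformation from $\chi_a$ to $\chi_b$ that keeps their shared outputs on target. Higher faces express the consistency of these deformations. The motions $\chi_a$ need not be close to each other.

## IV. Output Tracking Under Arbitrary Switching

We first turn the switching signal into smooth gates. We use them to make any seamless controller exact, and then to build a controller from a filling.

### A. Gates

Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes below $\frac1{4(m+1)}$ and equals one above $\frac1{2(m+1)}$. For $0<\lambda\le1$, put $\eta_0=\mathbf 1_{\sigma(t)}$ and
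$$\dot\eta_j=\lambda(\eta_{j-1}-\eta_j),\quad\eta_j(t_0)=\mathbf 1_0\quad(1\le j\le r+1),\qquad\theta_a=\phi\big((\eta_{r+1})_a\big).\tag{3}$$

**Lemma 1.** The gates $\theta_a$ are $C^r$, with $|\theta_a^{(j)}|\le C\lambda^j$. At each time $t$, some gate equals one near $t$. There is $T_\lambda$ such that $\theta_a$ vanishes near $t$ whenever $a$ is not selected on $[t-T_\lambda,t)$. The filter state depends continuously on $\sigma$ in both senses of Definition 1.

*Proof.* The vector $\eta_{r+1}$ is the convolution of $\mathbf 1_\sigma$ with the probability density $\lambda(\lambda s)^re^{-\lambda s}/r!$. It lies in $W$, so one entry is at least $1/(m+1)$. Choose $T_\lambda$ so that the density has mass less than $\frac1{4(m+1)}$ beyond $T_\lambda$. The derivative bounds follow from (3), and continuity follows from the exponential decay of the kernels. ∎

### B. From Asymptotic to Exact Tracking

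Let $\psi$ be a smooth probability density supported in $[0,1]$, and let $\psi_\varepsilon(s)=\psi(s/\varepsilon)/\varepsilon$.

**Lemma 2.** If a set of signals admits a safe seamless controller, it admits a safe exact one. If the first is robust, the second can be taken robust.

*Proof.* Take $\lambda=1$. We modify the controller once for each $a=0,\dots,m$. At stage $a$, for $i\in\mathcal I_a$, use the current errors to define
$$|\xi_i|_\varepsilon=\max_{j<r_i}\varepsilon^{j-r_i}|e_i^{(j)}|,\qquad c_i=\max\{0,\min\{1,2-|\xi_i|_\varepsilon\}\},\qquad\kappa_i=\psi_\varepsilon*c_i,$$
with $c_i=0$ before $t_0$. Replace $x$ by $x\oplus_a(\theta_a\kappa_ie_i)_{i\in\mathcal I_a}$.

If $\kappa_i$ or one of its derivatives is nonzero at $t$, then $|\xi_i|_\varepsilon\le2$ somewhere in $[t-\varepsilon,t]$. Since $e_i^{(r_i)}$ is uniformly bounded, Taylor's formula gives $|\xi_i(t)|_\varepsilon\le C$. Together with $|\kappa_i^{(j)}|\le C\varepsilon^{-j}$, this yields
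$$|(\theta_a\kappa_ie_i)^{(j)}|\le C\varepsilon^{r_i-j},\qquad0\le j\le r_i.$$
The new controller is therefore safe for small $\varepsilon$. Its state at $t$ is a Lipschitz function of the filter state and of the old motion on $[t-\varepsilon,t]$, so both continuity properties are preserved.

Suppose that $i$ has been active for a sufficiently long time. If $i\notin\mathcal I_a$, then $\theta_a$ vanishes near $t$ and nothing changes. If $i\in\mathcal I_a$, seamlessness gives $c_i=1$ on $[t-\varepsilon,t]$. In both cases, the new error has the same jet at $t$ as $(1-\theta_a)e_i$.

Each stage thus preserves seamlessness. After all stages, the error of such an output has been multiplied by $\prod_a(1-\theta_a)$, which is identically zero by Lemma 1. ∎

### C. Control Law

**Proposition 1.** Given a $k$-filling, there are $T>0$ and a finite-dimensional dynamic feedback that is safe, robust and exact, with settling time $T$, on $\mathcal S(\tau,k)$ for every $\tau>T$. Given a filling, the same holds on $\mathcal S_{\rm all}$. In the static case the feedback is smooth and time-invariant.

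*Proof.* Since $W^k$ is compact, all motions $\Xi(\mu)$ lie in one compact set $\mathcal K\subset\mathcal X$. Fix $\varepsilon>0$. Around each $v\in W^k$, choose an open ball in which every $\mu\in W^k$ satisfies
$$\operatorname{supp}\mu\supset\operatorname{supp}v,\qquad\|\Xi(\mu)-\Xi(v)\|_\infty\le\varepsilon.$$
Take a finite subcover and a smooth subordinate partition of unity $(\omega_v)$.

Put $T=T_\lambda$ and $\nu=\theta/\sum_a\theta_a$. The support of $\nu(t)$ contains only melds selected on $[t-T,t)$. For the signals under consideration, it follows that $\nu(t)\in W^k$. Define modified references for the whole deck:
$$z_i(t)=\sum_v\omega_v(\nu(t))\,h_i\big(\Xi(v)(t)\big).$$
Let $x^*(t)=\Xi(\nu(t))(t)\in\mathcal K$. The product rule and Lemma 1 give
$$\|\bar z_i-\Phi_i(x^*)\|\le C\varepsilon+C_\varepsilon\lambda,$$
and $z_i^{(r_i)}$ is bounded uniformly in $\sigma$.

Start from $x=\Psi^0\big((\bar z_i)_{i\in\mathcal I_0}\big)$, and for $a=0,\dots,m$ make the replacement
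$$x\ \leftarrow\ x\oplus_a\big(\theta_a\,(z_i-h_i(x))\big)_{i\in\mathcal I_a}.\tag{4}$$
By induction over these $m+1$ steps, $\|x-x^*\|$ is at most a constant times $C\varepsilon+C_\varepsilon\lambda$, with the constant independent of $\varepsilon$ and $\lambda$. Choose $\varepsilon$ small, and then $\lambda$ small. All shifts are then defined, and the final motions $\hat x$ form a safe family.

Let $i$ be active on $[t-T,t)$. Near $t$, only gates of melds containing $i$ are nonzero. Every $v$ contributing to $z_i$ is then supported on such melds, so $z_i=y_i^d$ near $t$. Step $a$ of (4) multiplies $e_i$ by $1-\theta_a$. Hence $\xi_i(t)=0$ along $\hat x$.

The state $\hat x(t)$ is a function of $t$ and the filter state, uniformly Lipschitz in the latter. This gives continuity and robustness. The derivatives $\frac{d^{r_i}}{dt^{r_i}}h_i(\hat x)$ are functions of the same variables. We can therefore realize $\hat x$ by (3) and the standard linearizing law of meld $0$ with reference $h^0(\hat x)$, starting at $\hat x(t_0)$. In the static case these functions are smooth and independent of $t$. ∎

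The last feedback loop has fixed Hurwitz error dynamics. Initial states near $\hat x(t_0)$ therefore remain safe and converge exponentially to $\hat x$, uniformly in $\sigma$.

### D. A Necessary and Sufficient Condition

**Theorem 1 (Arbitrary switching).** Under Assumption 1, the following are equivalent.

1. For some $t_0$, there is a safe, seamless and robust controller on $\mathcal S_{\rm all}$.
2. For some $t_0$, there is a filling.

*Proof.* Proposition 1 shows that 2 implies 1. Conversely, by Lemma 2 we may assume that the controller is exact, with settling time $T$. For $\mu\in W$, let $\sigma^\mu$ have period one from $t_0$ on, visiting the melds in increasing order and spending time $\mu_a$ in meld $a$. The map $\mu\mapsto\sigma^\mu$ is Lipschitz for the distance defining robustness.

Every output in $\mathcal I_{\operatorname{supp}\mu}$ is always active. Thus $\Xi(\mu)=x_{\sigma^\mu}|_{[t_0+T,\infty)}$ is a filling. ∎

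**Corollary 1.** Suppose that each $\Phi^a(\mathcal X)$ is convex, and that the reference jet of meld $a$ stays in a compact subset of it. Then safe exact tracking is possible under arbitrary switching, however large the mismatch between the references.

*Proof.* Start from $\chi_0$ and apply $x\leftarrow x\oplus_a(\phi(\mu_a)e_i)_{i\in\mathcal I_a}$ for $a=0,\dots,m$. Each step is a convex combination with the reference in chart $a$, so it gives a motion depending continuously on $\mu$. Each error indexed by $\mathcal I_{\operatorname{supp}\mu}$ is multiplied by $\prod_a(1-\phi(\mu_a))=0$. We obtain a filling, and Proposition 1 applies. ∎

## V. Exact Conditions on the Dwell Time

We now determine what remains possible when there is no filling. This section concerns set-points.

**Assumption 2 (Safe braking).** The references are constant, and each meld has its target $\chi_a$ in $\mathcal X$. For $s\in[0,1]$, the scaling $y_i^{(j)}\mapsto s^jy_i^{(j)}$ maps each $\Phi^a(\mathcal X)$ into itself.

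The scaling condition says that a safe motion stays safe when it is slowed down. It holds for fully actuated robots with configuration outputs, configuration obstacles and speed limits.

Let $\mathcal E\subset\mathcal X$ be the set of states that some constant input holds at rest. In every chart, $\mathcal E$ is given by the vanishing of all derivative coordinates. Put
$$\mathcal Z_F=\{x\in\mathcal X:\xi_i=0\text{ for }i\in\mathcal I_F\},\qquad\mathcal E_F=\mathcal E\cap\mathcal Z_F.$$
In particular, $\mathcal Z_{\{a\}}=\{\chi_a\}$. A static $k$-filling is a continuous map $W^k\to\mathcal E$ sending $\mu$ into $\mathcal E_{\operatorname{supp}\mu}$.

Write $B^a_s:\mathcal X\to\mathcal X$ for the scaling in chart $a$. It fixes $\mathcal E$, is the identity for $s=1$, maps onto $\mathcal E$ for $s=0$, and preserves $\mathcal Z_F$ when $a\in F$.

### A. The Admissible Chatter Bounds

**Theorem 2 (Bursts of switches).** Under Assumptions 1 and 2, the following are equivalent for each $k\ge1$.

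1. For some $\tau>0$, there is a safe seamless controller on $\mathcal S(\tau,k)$.
2. There is a static $k$-filling.

For $k\ge m$, both are equivalent to the existence of a safe seamless controller on $\mathcal S_{\rm all}$.

*Proof.* By Proposition 1, it suffices to show that 1 implies 2. Take an exact controller with settling time $T\ge\tau$. For $\mu\in W^k$, let $\sigma^\mu$ visit the melds in increasing order on $[0,2T]$, spending time $2T\mu_a$ in meld $a$, and make no later switch. Let $\nu(\mu)\in W$ record the fractions of $[T,2T]$ spent in each meld. Then $\nu$ is continuous and $\operatorname{supp}\nu(\mu)\subset\operatorname{supp}\mu$.

Let $U$ be the set of $\mu$ with $\sigma^\mu\notin\mathcal S(\tau,k)$. This happens exactly when $\mu$ has $k+1$ nonzero entries, $\mu_0=0$, and the last switch occurs before time $\tau$. Thus $U$ is open in $W^k$.

For $\mu\notin U$, define
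$$\Xi(\mu)=B^m_{1-\phi(\nu_m)}\circ\cdots\circ B^0_{1-\phi(\nu_0)}\big(x_{\sigma^\mu}(2T)\big).$$
This is continuous in $\mu$. By exactness, $x_{\sigma^\mu}(2T)\in\mathcal Z_{\operatorname{supp}\nu}$. Every factor preserves this set, and at least one factor maps into $\mathcal E$. Hence $\Xi(\mu)\in\mathcal E_{\operatorname{supp}\nu}\subset\mathcal E_{\operatorname{supp}\mu}$.

On $U$, and hence on its closure, $\nu(\mu)$ is a vertex $\mathbf 1_a$. Define $\Xi(\mu)=\chi_a$ there. This is locally constant on the closure, and agrees with the first definition on the overlap because $\mathcal E_{\{a\}}=\{\chi_a\}$. The two definitions give a static $k$-filling. ∎

Thus, if the $k$-skeleton cannot be filled, no average dwell time compensates for bursts of $k$ switches.

### B. The Least Dwell Time

Let the allowed switches be the edges of a directed graph $\mathcal G$ on $\mathcal M$, in which every meld is reachable from $0$.

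**Assumption 3 (Unique routes).** For each edge $(a,b)$, there is exactly one homotopy class of paths from $\chi_a$ to $\chi_b$ in $\mathcal E_{\{a,b\}}$.

Existence of a path is necessary for any controller, by Lemma 2 and braking. Uniqueness is automatic if the two melds differ in one output, since $h^a$ then identifies $\mathcal E_{\{a,b\}}$ with an open subset of a line.

A *maneuver* of duration $\ell$ is a motion that is at rest before time $0$ and after time $\ell$. Homotopies of paths in this subsection fix the endpoints.

**Lemma 3.** Every path in $\mathcal E_F$ is homotopic in $\mathcal Z_F$ to a maneuver. Two maneuvers homotopic in $\mathcal Z_F$ are joined by a continuous one-parameter family of maneuvers in $\mathcal Z_F$. This family has bounded durations and inputs, and lies in a compact subset of $\mathcal X$.

*Proof.* Fix $a\in F$. For a maneuver $x$ in $\mathcal Z_F$, the curve $z=h^a(x)$ lies in $O=h^a(\mathcal E_F)$, which is open in an affine space. By Assumption 2, the slowed curves $z(st)$, $0<s\le1$, also define maneuvers.

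Conversely, take a compact continuous family of curves in $O$, constant before $0$ and after a common time. Convolve them with $\psi_\varepsilon$, for small $\varepsilon$, and slow them sufficiently. Their jets then lie in a compact subset of $\Phi^a(\mathcal X)$, so they define maneuvers. This proves the first claim.

For the second claim, apply this construction to the image of the homotopy under $h^a$. Each end of the resulting family is joined to the corresponding original maneuver by undoing the slowing and then letting $\varepsilon\to0$. ∎

For a walk $w=(a_0,\dots,a_j)$ in $\mathcal G$, let $F(w)$ be its set of melds, and let $\gamma_w$ be the concatenation of its routes. Define $\ell(w)$ as the infimum of the durations of maneuvers in $\mathcal Z_{F(w)}$ homotopic there to $\gamma_w$.

Let $\ell_j$ be the maximum of $\ell(w)$ over walks with $j$ edges, or zero if there are none. Concatenation gives $\ell_{j+j'}\le\ell_j+\ell_{j'}$, so
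$$\Lambda:=\lim_{j\to\infty}\frac{\ell_j}{j}=\inf_j\frac{\ell_j}{j}.\tag{5}$$

**Theorem 3 (Least dwell time).** Under Assumptions 1–3, consider the signals in $\mathcal S(\tau,1)$ that follow $\mathcal G$. A safe seamless controller exists if $\tau>\Lambda$, and none exists if $\tau<\Lambda$.

*Proof. Necessity.* Take an exact controller with settling time $T\ge\tau$, and a walk $w$ with $j$ edges. Let the signal reach $a_0$, wait for time $T$, and then follow $w$ with spacing $s\in[\tau,T]$.

From the first switch of $w$ until time $T$ after the last, the state goes from $\chi_{a_0}$ to $\chi_{a_j}$ in $\mathcal Z_{F(w)}$. By continuity, its homotopy class does not depend on $s$. For $s=T$, the state passes through every target, and its $l$-th portion lies in $\mathcal Z_{\{a_{l-1},a_l\}}$. Braking and Assumption 3 identify the class with that of $\gamma_w$. Taking $s=\tau$ gives $\ell_j\le(j-1)\tau+T$, and hence $\Lambda\le\tau$.

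*Sufficiency.* Choose $j$ with $\ell_j<j\tau$. Fix a maneuver for each route, all of duration at most $d$. For each walk $w$ with $j$ edges, Lemma 3 provides a family $H_w^c$, $c\in[0,1]$, in $\mathcal Z_{F(w)}$ with the following ends:

- $H_w^0$ has duration less than $j\tau$;
- $H_w^1$ starts the maneuver of edge $l$ at time $(l-1)d$.

Let $R\ge jd$ bound all the durations in these families.

Group the switches into consecutive blocks of $j$. Consider a block with walk $w$ and times $t_1,\dots,t_j$, followed by a switch at $t_{j+1}$. Missing switches have time $+\infty$. Put $s=t_{j+1}-t_1\ge j\tau$ and
$$\alpha_l=t_1+(l-1)d,\qquad\alpha_l'=\max\Big\{\alpha_l,\ \min_{l\le l'\le j+1}\big(t_{l'}-(l'-l)d\big)\Big\}.$$
Define a plan $\tilde x$ on $[t_1,t_{j+1}]$, at rest between maneuvers, as follows.

- If $s\le R+1$, start $H_w^c$ at $t_1$, with $c=\max\{0,s-R\}$.
- If $s\ge R+1$, start edge $l$ at $(1-c)\alpha_l+c\alpha_l'$, with $c=\min\{1,s-R-1\}$.

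In the first case, the duration is at most $s$. In the second, both sequences of starting times have spacing at least $d$ and lie in $[t_1,t_{j+1}-d]$. The maneuvers therefore fit in the block. The two rules agree at $s=R+1$. Before the first block, set $\tilde x=\chi_0$.

We have $|\alpha_l'-t_l|\le jd$ for every switch that occurs. Moreover, if $\alpha_l'\le t$, its value is determined by switches before time $t+jd$. Thus the plan up to time $t$ depends only on the signal up to time $t+R+2$, and depends continuously on its switching times. Under a dwell time, convergence of signals in measure forces convergence of these times and eventual equality of the melds.

Put $D=2R+3$. If $s\le R+2$, the plan lies in $\mathcal Z_{F(w)}$, and every meld of $w$ is selected within distance $D$ of every time in the block. If $s>R+2$, each edge is executed within distance $2R$ of its switch. In either case, an output active on $[t-D,t+D)$ has zero error at $\tilde x(t)$. Hence $x_\sigma(t)=\tilde x(t-D)$ is a safe exact controller. ∎

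### C. Average Dwell Time Around a Ball

With a chatter bound above one, the switching times form families of higher dimension. Such a family can force long paths even if each individual path can be shortened.

Consider $\ddot z=u$ in $\mathbb R^p$, $p\ge3$. Let $\mathcal Q$ be a simplex with vertices $v_0,\dots,v_p$, containing the closed ball of radius $\rho$ about the origin in its interior. Write $\mathcal Q_F$ for its faces. The deck consists of the $p+1$ barycentric coordinates, all with set-point zero. Meld $a$ omits coordinate $a$, so its target is $v_a$. Take
$$\mathcal X=\{(z,\dot z):|z|>\rho,\ |\dot z|<V\}.$$
Assumptions 1–3 hold for the complete graph. Let $\tau_k^*$ be the infimum of the $\tau$ for which $\mathcal S(\tau,k)$ admits a safe seamless controller, with $\inf\emptyset=\infty$.

For the upper bound on $\tau^*_{p-1}$, we need a finite model of the signals. Put $k=p-1$, fix an integer $N$, and choose $\rho'>\rho$ so that the closed ball of radius $\rho'$ is still interior to $\mathcal Q$. Let $M=\{z\in\mathcal Q:|z|\ge\rho'\}$.

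A *word* is an expression $a_0^{g_0}\cdots a_j^{g_j}$, with $j\le N$, distinct neighboring letters in $\mathcal M$, and exponents in $(0,1]$. A letter is *long* if its exponent is one, and *short* otherwise. Let $K$ consist of the words that have a long letter and have no $k$ consecutive short letters among $a_1,\dots,a_{j-1}$.

When an exponent tends to zero, we delete its letter and merge equal neighbors, adding their exponents and capping the sum at one. This makes $K$ a finite CW complex. It has one open cube for each choice of letters and short positions.

Read a word $w$ as a signal whose durations are the exponents, and average $v_a$ over a sliding window of length one. A window meets at most $k+1=p$ letters in positive measure, so the average lies in $\partial\mathcal Q$. Let $\gamma(w)$ be the resulting path, parametrized on $[0,1]$ at constant speed. Capping an exponent only removes a pause, so $\gamma$ is continuous on $K$.

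**Lemma 4.** There are a constant $C$, independent of $N$, and a continuous family of paths $\Gamma(w):[0,1]\to M$, $w\in K$, such that:

1. $\Gamma(w)$ and $\gamma(w)$ have the same endpoints;
2. $\Gamma(w)$ lies in the facet opposite $v_a$ whenever $a$ does not occur in $w$;
3. $\Gamma(w)$ has Lipschitz constant at most $\pi\rho'N/p+C$.

*Proof.* The *head* of a word runs through its first long letter, and the *tail* starts at its last long letter. Each has at most $p$ letters. For nonempty proper subsets $F,F'\subset\mathcal M$, let $K_{F,F'}$ be the subcomplex of words with head letters in $F$ and tail letters in $F'$. Let $K^\circ$ be the subcomplex of words that omit some meld.

*Step 1: Dimension.* We pair cells, as in discrete Morse theory [15]. Fix the letters and the positions of the first and last long letters. Between these positions lies an arbitrary pattern of long ($\mathsf L$) and short ($\mathsf S$) letters that avoids $\mathsf S^k$.

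Strip from this pattern as many initial copies of $\mathsf L\mathsf S^{k-1}\mathsf L$ as possible. If the remainder is empty or equals $\mathsf L\mathsf S^{k-1}$, leave the cell unpaired. Otherwise, pair it with the cell obtained by flipping the first symbol of the remainder. This is an involution on the remaining patterns.

Order cells by number of letters, then by total length of head and tail, then by number of stripped copies. Passing to a face cannot increase this ordered triple. Indeed, changing an $\mathsf S$ in the remainder to $\mathsf L$ could create a new initial copy only from a pattern containing $\mathsf S^k$.

For each triple, add the pairs in order of dimension and the unpaired cells last. Each pair is then an elementary expansion, which does not change the homotopy type. An unpaired cell has dimension at most
$$D_0=\Big\lfloor\frac{k-1}{k+1}N\Big\rfloor+2k,$$
where $2k$ accounts for the head and tail.

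The pairing preserves every subcomplex obtained from $K^\circ$ and the $K_{F,F'}$ by unions and intersections. Each such subcomplex is therefore homotopy equivalent to a complex of dimension at most $D_0$. By a mapping cylinder, each nested pair $(X,A)$ of them is equivalent to a CW pair of dimension at most $D_0+1$.

*Step 2: Shortening.* We use the Morse theory of the round sphere [16, §§16–17]. Let $\Omega$ be the space of paths between two fixed points, neither equal nor antipodal, of the $k$-sphere $|z|=\rho'$. For each $j\ge0$ there is one geodesic with length in $(j\pi\rho',(j+1)\pi\rho')$, and it has index $j(k-1)$. If $c$ is not a geodesic length, then up to homotopy $\Omega$ is obtained from the paths of energy at most $c^2$ by attaching one cell for each longer geodesic. The dimension of the cell is the index.

The energy sublevel can be replaced by the set $\Omega^c$ of $c$-Lipschitz paths, by passing to broken geodesics and then to constant speed. Thus $(\Omega,\Omega^c)$ is $(D_0+1)$-connected when such a $c$ is at least
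$$c_0:=\pi\rho'\Big(\frac{D_0+1}{k-1}+1\Big)=\frac{\pi\rho'N}{p}+O(1).$$

Let $P=P_{F,F'}$ be the space of paths in $M$ from $\mathcal Q_F$ to $\mathcal Q_{F'}$, and let $P^c$ be its $c$-Lipschitz part. Choose a point in each of these two faces, and fixed Lipschitz paths in $M$ joining them to the base points of $\Omega$. Define $U:P\to\Omega$ by adding segments in the faces and the fixed paths, and then projecting radially. Define $U':\Omega\to P$ by adding the fixed paths in reverse.

The composition $U'U$ is homotopic to the identity: undo the projection linearly, cancel the fixed paths, and shrink the segments. Radial projection and its linear homotopy are $1$-Lipschitz. Allocate time in each concatenation in proportion to the Lipschitz bounds. Then these maps and this homotopy increase the bound $c$ by at most a constant.

Consequently, for $c\ge c_0$ and $(X,A)$ as in Step 1, any map $(X,A)\to(P,P^c)$ can be deformed into $P^{c+C_1}$ through maps of pairs into $(P,P^{c+C_1})$. Here $C_1$ is independent of $N$ and $c$. By homotopy extension, the deformation can be taken stationary on $A$.

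*Step 3: Assembly.* Call a family of paths *carried* if it sends each $K_{F,F'}$ into $P_{F,F'}$. The family $\gamma$ is carried. List the pairs $(F,F')$ in an order compatible with inclusion. The subcomplexes $K_{F,F'}$ intersect according to the intersections of their index sets. Applying homotopy extension in this order shows that a carried homotopy on a subcomplex extends to a carried homotopy on $K$.

First deform $\gamma$ on $K^\circ$ linearly into straight segments, within the face spanned by the letters of each word. Extend this homotopy to $K$. Then apply Step 2 to each $K_{F,F'}$ in turn, relative to its intersection with $K^\circ$ and the preceding subcomplexes, and extend again.

The number of steps depends only on $p$, so the final Lipschitz bound is $c_0+O(1)$. Each final endpoint lies in the face spanned by the head or tail, as does the corresponding endpoint of $\gamma(w)$. Joining them by segments gives $\Gamma$. ∎

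**Theorem 4 (Least average dwell time).** For the point mass above, with $p\ge3$,
$$\tau_1^*=0,\qquad\tau_{p-1}^*=\frac{\pi\rho}{pV},\qquad\tau_k^*=\infty\quad(k\ge p).$$

*Proof. Chatter bounds $1$ and $k\ge p$.* Each $\mathcal E_F$ is an affine space or the complement of the ball, so it is simply connected. Hence $\ell(w)$ depends only on $F(w)$ and the endpoints of $w$. It is bounded, and Theorem 3 gives $\tau_1^*=0$.

A static filling would send each facet of $W$ into the corresponding facet hyperplane of $\mathcal Q$. By a linear homotopy, its boundary would have degree $\pm1$ about the origin. It could not then extend over $W$ outside the ball. Theorem 2 gives $\tau_k^*=\infty$ for $k\ge p$.

*Upper bound for $k=p-1$.* Let $\tau>\pi\rho/(pV)$, and choose $\rho'$ with $\pi\rho'/(p\tau)<V$. Put $\delta=\tau/k$. For a signal in $\mathcal S(\tau,k)$, any $k$ consecutive intervals between switches have total length at least $\tau$. One of them therefore has length at least $\delta$.

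Take $L$ large. For each integer $l\ge0$, restrict the signal to $[lL-\delta,(l+1)L]$, measure its durations in units of $\delta$, and cap them at one. This gives a word $w_l\in K$, with $N=\lfloor k+(L+\delta)/\tau\rfloor$, depending continuously on the signal. The path $\gamma(w_l)$ ends where $\gamma(w_{l+1})$ begins, because both points are averages over the same interval.

Stay at $v_0$ until time $L$, and run $\Gamma(w_l)$ during $[(l+1)L,(l+2)L]$. The speed is at most $(\pi\rho'N/p+C)/L$, which is below $V$ for large $L$. Convolve this curve with $\psi_\varepsilon$, where $V\varepsilon<\rho'-\rho$. The result has bounded acceleration and defines a safe controller. By property 2 of Lemma 4, it is exact with settling time $2L+\delta+\varepsilon$.

*Lower bound for $k=p-1$.* Take an exact controller on $\mathcal S(\tau,p-1)$ with settling time $T$. Let
$$\Theta=\partial\Big\{g\in\mathbb R_{\ge0}^{p-1}:\sum_a g_a\le1\Big\}\cong S^{p-2}.$$
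For $H\ge\tau$ and even $J$, form signals with $J$ blocks, where block $l$ starts at $T+(l-1)pH$. Odd blocks pass through $0,1,\dots,p$, and even blocks use the reverse order. Each block has its own parameter $g\in\Theta$ and spends time $Hg_a$ in meld $a$, for $1\le a\le p-1$.

These signals belong to $\mathcal S(H,p-1)\subset\mathcal S(\tau,p-1)$. Indeed, a block has at most $p$ switches, all within time $H$, and if it has $p$ they span exactly $H$. Consider an interval meeting blocks $l$ through $l+j$, with $j\ge1$. If neither end block contributes $p$ switches, it contains at most $jp+p-2$ switches and has length at least $(jp-1)H$. Each end block contributing $p$ switches adds one to the first bound and $H$ to the second.

On $[T,2T+JpH]$, the controller gives a family of loops at $v_0$, indexed by $\Theta^J$. The homotopy class of this family, outside the ball, is independent of $H$.

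For $H>T$, every window of length $T$ meets at most one block and omits some meld. By exactness, the point $z(t)$ and the average
$$\tilde z(t)=\frac1T\int_{t-T}^tv_{\sigma(s)}\,ds$$
then lie in a common facet hyperplane. A linear homotopy therefore joins the two families outside the ball.

Project the loops radially to $S^{p-1}$ and parametrize them on $[0,1]$. Evaluation at $J$ ordered times gives a map
$$\Theta^J\times\{0<s_1<\dots<s_J<1\}\longrightarrow(S^{p-1})^J\tag{6}$$
between manifolds of equal dimension. Let $b,b'$ be distinct directions, both different from that of $v_0$. The preimage of $(b,b',b,b',\dots)$ is compact, since the times can neither collide nor approach $0$ or $1$. The mod 2 degree of (6) at this point is thus unchanged by homotopies of the family and by moving the pair $(b,b')$. Such pairs form a connected space, since $p\ge3$.

We compute the degree for $\tilde z$. Choose $b$ and $b'$ toward the barycenters of the facets opposite $v_p$ and $v_1$, respectively.

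- A block produces $b$ exactly when $Hg_1=\dots=Hg_{p-2}=T/p$ and $\sum_ag_a=1$.
- It produces $b'$ exactly when $g_1=0$ and $Hg_2=\dots=Hg_{p-1}=T/p$.

In each case the time is unique. Near that parameter and time, $(g,t)\mapsto\tilde z(t)$ is an affine isomorphism onto an open part of the facet. A block cannot produce both directions. Hence $J$ alternating visits require exactly one visit from each block, and the preimage is a single regular point. The degree is one.

Now take $H=\tau$ and $b'=-b$. Some trajectory of the controller must alternate $J$ times between opposite directions. Its length is at least $(J-1)\pi\rho$, so
$$(J-1)\pi\rho\le V(T+Jp\tau).$$
Letting $J\to\infty$ gives $\tau\ge\pi\rho/(pV)$. ∎

## VI. Example with a 3R Robot

Take the planar manipulator of [1] with link lengths $l_1=1$ and $l_2=2$. Its first gripper, at the midpoint of the second link, has position
$$(x_G,y_G)=2\cos\tfrac{q_2}2\,\big(\cos(q_1+\tfrac{q_2}2),\ \sin(q_1+\tfrac{q_2}2)\big).$$
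Restrict to $0<q_2<\pi$ and $0<q_1+q_2/2<\pi/2$. The gripper then ranges over an open quarter disc, and $q_2$ determines its distance from the base. The selections
$$\{x_G,y_G,q_3\},\qquad\{x_G,q_2,q_3\},\qquad\{y_G,q_2,q_3\}$$
are melds, and each is a chart on this region.

Choose the set-points $x_G=y_G=0.5$ and $q_3=0$, and the value of $q_2$ giving distance $1.3$. The gripper targets are $(0.5,0.5)$, $(0.5,1.2)$ and $(1.2,0.5)$. Their routes bound a triangle with two straight sides and one circular side. Require the gripper to move at speed below $V$ and to avoid a closed disc of radius $\rho$.

*a) Disc disjoint from the triangle.* The closed triangle is a static filling. By Proposition 1, a smooth controller is safe and exact under arbitrary switching.

*b) Disc inside the triangle.* An example has center $(0.75,0.75)$ and $\rho=0.2$. The routes encircle the disc, so there is no static $2$-filling. By Theorem 2, no average dwell time suffices with chatter bound two.

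For ordinary dwell time, a cyclic walk with $3j$ edges winds $j$ times around the disc and needs time at least $2\pi\rho j/V$. Conversely, a walk with $j$ edges winds at most $j/3+O(1)$ times. If it uses all three melds, its class can be realized by approaching the disc, circling just outside it at speed just below $V$, and leaving. Walks using two melds have bounded $\ell(w)$. Theorem 3 gives the threshold
$$\Lambda=\frac{2\pi\rho}{3V}.$$

The dynamics and the reference mismatch are identical in the two cases. Only the position of the disc differs.

## VII. Discussion

Continuity in the switching times is essential to the impossibility results, as continuity of the feedback is in the classical obstructions [7]. Given a $1$-filling, one may sample the signal with a sufficiently long period and feed the held value to Proposition 1. This scheme is safe and tracks shared outputs under arbitrary switching, but it falls outside Definition 1. Where our theorems exclude a controller, every safe seamless causal scheme has such a discontinuity: arbitrarily small timing changes alter some trajectory by a fixed amount.

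Seamlessness here concerns outputs that have been active for some time. It is weaker than the property in [1], where an output obeys its own linear error equation from the moment of activation. This strengthens our lower bounds. Our controllers make the error exactly zero after the settling time, but other switches may affect it before then.

The settling time is not optimized. The controllers of Theorems 3 and 4 use a buffer of the switching signal, and we do not claim a smooth finite-dimensional realization for them. Singular decoupling matrices and zero dynamics are excluded by Assumption 1.

## VIII. Conclusions

For controllers continuous in the switching times, the need for a dwell time is governed by how the reference motions can be joined within the safe region. Fillings characterize robust tracking under arbitrary switching. For set-points with safe braking, their skeleta characterize the admissible chatter bounds. With unique routes, travel times in homotopy classes give the exact dwell time. The ball example shows that a larger chatter bound can create a positive threshold even in a simply connected region.

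**Future directions.** (1) Exact average dwell times for general obstacles, and for the ball when $1<k<p-1$. (2) The trade-off between dwell time and settling time. (3) Melds that are charts on only part of the safe region.

## References

[1] M. Mizzoni, P. van Goor, B. Bazzana, A. Franchi, "Switching among feedback-linearizing output sets (melds): Dwell-time and compatibility guarantees," arXiv:2510.17448, 2025.

[2] M. Mizzoni, P. van Goor, B. Bazzana, A. Franchi, "Input dexterity and output negotiation in feedback-linearizable nonlinear systems," arXiv:2603.08480, 2026.

[3] M. Dorothy, S.-J. Chung, "Switched systems with multiple invariant sets," *Systems & Control Letters*, 2016.

[4] S. Veer, I. Poulakakis, "Safe adaptive switching among dynamical movement primitives: Application to 3D limit-cycle walkers," arXiv:1810.00527, 2018.

[5] J. Lee, N. Mansard, J. Park, "Intermediate desired value approach for task transition of robots in kinematic control," *IEEE Trans. Robotics*, 28, 2012.

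[6] G. Notomista et al., "Extended set-based tasks for multi-task execution and prioritization," arXiv:2310.16189, 2023.

[7] W. Jongeneel, E. Moulay, *Topological Obstructions to Stability and Stabilization*, Springer, 2023.

[8] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, 29, 2003.

[9] W. Jongeneel, R. Schwan, "On continuation and convex Lyapunov functions," arXiv:2301.05932, 2023.

[10] M. Herlihy, N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, 46, 1999.

[11] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[12] V. I. Arnold, "Spaces of functions with moderate singularities," *Funct. Anal. Appl.*, 23, 1989.

[13] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[14] J. P. Hespanha, A. S. Morse, "Stability of switched systems with average dwell-time," *Proc. IEEE CDC*, 1999.

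[15] R. Forman, "Morse theory for cell complexes," *Adv. Math.*, 134, 1998.

[16] J. Milnor, *Morse Theory*, Princeton University Press, 1963.
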